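\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\title{Gains, losses and the existence of optimal policies for Markov decision processes with unbounded returns}
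\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the expected total reward in a history-dependent decision process on Borel spaces, with rewards unbounded in both directions and non-compact action sets. Assume semicontinuity and coercivity outside sets of small probability, and that the expected gains are at most a constant plus a fraction $\theta<1$ of the expected losses. We prove that optimal policies exist for the reward and for all its taxed versions if and only if large or late gains are offset, uniformly in the policy, by large or late losses. This condition replaces the uniform integrability and the uniform tail condition in the existence theorem of Dufour and Genadot. It can hold when both fail on every set of nearly optimal policies. We also give a local sufficient condition, which is necessary when an action with nonnegative reward can always be chosen.
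\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much integrability of the rewards is needed for an optimal policy to exist under the expected total reward criterion. We work in the non-stationary, history-dependent Borel model of Dufour and Genadot \cite{DG}.

A typical model covered by our results is the following. A firm holding the capital $x\geq0$ invests any amount $a\geq 0$. Its next capital is $a\xi$, where $\xi\geq0$ is an unbounded shock with mean one. The reward at time $t$ is
\[
r_t(x,a)=\alpha^t\big[u(x)-\gamma(a)\big],\qquad
\lim_{x\to\infty}\frac{u(x)}{x}=1,\qquad \lim_{a\to\infty}\frac{\gamma(a)}{a}=\kappa>\alpha ,
\]
where $0<\alpha<1$, the functions $u,\gamma\geq 0$ vanish at $0$, and $u$ and $-\gamma$ are upper semicontinuous. The expected gain of a single period is unbounded over the policies. Even among the $\eps$-optimal policies, the gains are not uniformly integrable and the late rewards are not uniformly small (Section \ref{ex-invest}). The problem is well behaved because a large gain has to be paid for beforehand.

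Existence proofs based on compactness of the strategic measures go back to Sch\"al \cite{Sa} and were developed by Nowak \cite{N} and Balder \cite{B89}. Balder \cite{B92} replaced compactness of the action sets by strong coercivity of the rewards. In these works each reward is bounded above, and the late rewards are controlled by Sch\"al's Condition (C) \cite{Sa,Sb} or a variant of it. Dufour and Genadot \cite[Theorem 4.4]{DG} kept Condition (C) and relaxed boundedness to a form of uniform integrability of $r_t^+$ over all policies. Condition (C) is still the working hypothesis in recent studies of non-stationary models \cite{LJC}. A second line of work uses weighted norms, local contractions and related bounds \cite{W,JN,RZ,MST}. There too, the gains are controlled under every policy, whatever their cost. We know of few converse statements. The closest is due to Piunovskiy and Zhang \cite{PZ}: in a semicontinuous absorbing model, the occupation measure is a continuous function of the strategic measure if and only if absorption is uniform.

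We compare gains with losses. Let $\cG_n$ be the expected total of the gains that occur after time $n$ or above the level $n$, and let $\cL_n$ be the same quantity for the losses. Our conditions are that, uniformly in the policy,
\begin{equation}\label{intro}
\cG_0\leq\theta\cL_0+C\ \text{ for some }\theta<1,\ C<\infty,\qquad\text{and}\qquad
\forall m\ \ \forall\eps>0\ \ \exists n:\ \ \cG_n\leq\cL_m+\eps .
\end{equation}
A \emph{tax} subtracts from each reward a nonnegative function of that reward, with marginal rates between $0$ and $1$. Under continuity and coercivity hypotheses weaker than those of \cite{DG}, we prove the following (Theorem \ref{main}).
\begin{itemize}
\item Condition \eqref{intro} holds if and only if, for every tax, the criterion is less than $+\infty$ and has compact upper level sets. A deterministic optimal policy then exists.
\item Given the first half of \eqref{intro}, the second half holds if and only if every taxed model has an optimal policy.
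\end{itemize}
So, within these regularity hypotheses and the first half of \eqref{intro}, every existence theorem whose assumptions survive taxation is a special case of ours. The hypotheses of \cite{DG} imply \eqref{intro} provided that no policy leads to the form $\infty-\infty$. Some such proviso is needed in \cite{DG} as well, as Section \ref{ex-sym} shows.

We also derive \eqref{intro} from its first half and local conditions, by means of a truncation inequality for martingales (Theorem \ref{local}). In particular, if the transitions are weakly continuous, it suffices to have nonnegative continuous majorants of the value functions with finite continuous one-step expectations, together with a transversality condition for each policy separately. No drift inequality is required.

Several ingredients are borrowed. The compactness argument is that of \cite{B89,B92,DG}. Necessity rests on Simons' inequality \cite{Si}, in the spirit of James-type theorems such as \cite{OR}. The idea that losses should outweigh gains is familiar in optimal investment, see \cite{CR}. Continuity of one-step expectations and policy-by-policy transversality appear, along with a drift inequality, in Hordijk's Lyapunov functions \cite{H}.

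Section \ref{sec-model} describes the model and Section \ref{sec-tools} contains the limit theorems that we need. The main theorem is proved in Section \ref{sec-main} and the local criterion in Section \ref{sec-local}. Examples are given in Section \ref{sec-ex}.

\section{Description of the control problem}\label{sec-model}

\subsection{Notation}

Let $\NN=\{0,1,\ldots\}$ and $\NN^*=\NN\setminus\{0\}$. For $a\leq b$ put $[x]_a^b=(x\vee a)\wedge b$. Thus $[x]_{-m}^n=x^+\wedge n-x^-\wedge m$ for $m,n\geq0$. We abbreviate upper semicontinuous to u.s.c.

Sets of probability measures carry the weak topology. If probability measures $\mu_j,\mu$ on a metric space are all carried by a Borel subset, then $\mu_j\to\mu$ on the subset if and only if $\mu_j\to\mu$ on the whole space. We use this without further mention.

Let $Y,Z$ be metric spaces and $B\subset Y\times Z$. As in \cite{B92}, a function $u:B\to[-\infty,\infty)$ is \emph{strongly coercive} if the following holds. Whenever $(y_j,z_j)\in B$, $y_j\to y$ and $\beta=\limsup_j u(y_j,z_j)>-\infty$, the sequence $(z_j)$ has a cluster point $z$ with $(y,z)\in B$ and $u(y,z)\geq\beta$. Such a function is u.s.c.

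\subsection{The control model}

The model consists of the following data, for $t\in\NN^*$.
\begin{enumerate}[(a)]
\item Borel state spaces $\bX_t$ and Borel action spaces $\bA_t$.
\item Nonempty sets $\Psi_t(h)\subset\bA_t$ of actions available after the history $h\in\bH_t$, with Borel graph $\bK_t\subset\bH_t\times\bA_t$. Here $\bH_1=\bX_1$ and $\bH_{t+1}=\bK_t\times\bX_{t+1}$.
\item Stochastic kernels $Q_t$ on $\bX_{t+1}$ given $\bK_t$. For a function $g$ on $\bH_{t+1}$, in particular a function of the last state, we write $Q_tg(h,a)=\int g(h,a,x)\,Q_t(dx|h,a)$.
\item Borel rewards $r_t:\bK_t\to[-\infty,\infty)$.
\item An initial distribution $\nu$ on $\bX_1$.
\end{enumerate}
A policy is a sequence of stochastic kernels $\pi_t$ on $\bA_t$ given $\bH_t$ with $\pi_t(\Psi_t(h)|h)=1$. We assume that a policy exists. Each policy induces a strategic measure on $\Omega=\prod_t(\bX_t\times\bA_t)$, and $\cS$ denotes the metrizable space of these measures. The state, action and history at time $t$ are $X_t$, $A_t$ and $H_t$. We write $r_t$ for $r_t(H_t,A_t)$, and similarly for other functions. Let $\cF_t=\sigma(H_t,A_t)$ and let $\cF_0$ be trivial.

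A probability measure $P$ on $\Omega$ belongs to $\cS$ if and only if, for all $t$,
\begin{equation}\label{char}
X_1\sim\nu,\qquad (H_t,A_t)\in\bK_t\ \text{ a.s.},\qquad P(X_{t+1}\in\cdot\,|\cF_t)=Q_t(\cdot|H_t,A_t)\ \text{ a.s.}
\end{equation}
Indeed, one takes for $\pi_t$ the conditional law of $A_t$ given $H_t$, and uses a fixed policy on the null set where this law is not admissible. By \eqref{char}, $\cS$ is stable under countable convex combinations.

\paragraph{Statement of the control problem.}
For $P\in\cS$ and $n\in\NN$ define
\[
\cG_n(P)=\sum_{t\leq n}\EE^P(r_t^+-n)^++\sum_{t>n}\EE^P r_t^+,\qquad
\cL_n(P)=\sum_{t\leq n}\EE^P(r_t^--n)^++\sum_{t>n}\EE^P r_t^- .
\]
Both sequences are nonincreasing in $n$. The total gain $\cG=\cG_0$ and the total loss $\cL=\cL_0$ satisfy
\begin{equation}\label{split}
\cG(P)=\cG_n(P)+\sum_{t\leq n}\EE^P[r_t^+\wedge n],\qquad
\cL(P)=\cL_m(P)+\sum_{t\leq m}\EE^P[r_t^-\wedge m].
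\end{equation}
In particular $\cL\leq\cL_m+m^2$, and $\cG_n(P)\downarrow0$ when $\cG(P)<\infty$. As in \cite{DG}, the problem is to maximize
\[
\cJ(P)=\cG(P)-\cL(P)
\]
over $\cS$, with the convention $\infty-\infty=-\infty$. Throughout, we assume that $\cJ(P_0)>-\infty$, that is $\cL(P_0)<\infty$, for some $P_0\in\cS$. For real $\ell$ we put
\[
\cS_\ell=\{P\in\cS:\cL(P)\leq\ell\}.
\]

A \emph{tax} is a sequence $\tau=(\tau_t)$ of continuous functions $\tau_t:[-\infty,\infty)\to[0,\infty)$ such that $\tau_t(-\infty)=0$ and $0\leq\tau_t(y)-\tau_t(x)\leq y-x$ for all real $x\leq y$. The function $\varphi_t(x)=x-\tau_t(x)$ is then continuous and nondecreasing. Let $\cJ^\tau$ be the criterion defined by the rewards $\varphi_t(r_t)$. We have $\cJ^0=\cJ$ and $\cJ^\tau\leq\cJ$. If $\cG(P)$ and $\cL(P)$ are finite, then
\begin{equation}\label{taxed}
\cJ^\tau(P)=\sum_t\EE^P\varphi_t(r_t)=\cJ(P)-\sum_t\EE^P\tau_t(r_t).
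\end{equation}

\section{Passage to the limit without uniform integrability}\label{sec-tools}

Let $\mathcal P$ be a family of probability measures on a metric space $Y$. A Borel function $u$ on $Y$ is \emph{almost u.s.c.\ on $\mathcal P$} if, for every $\eps>0$, there is a closed set $F$ such that $\sup_{\mu\in\mathcal P}\mu(Y\setminus F)\leq\eps$ and $u|_F$ is u.s.c. \emph{Almost continuous} functions are defined in the same way. A continuous nondecreasing function of an almost u.s.c.\ function is almost u.s.c. For a function on $\bK_t$ or $\bH_t$ and a subset of $\cS$, these terms refer to the laws of $(H_t,A_t)$ or of $H_t$.

\begin{lemma}[{Balder \cite[Lemma 2.4]{B89}}]\label{balder}
If $u$ is bounded and almost u.s.c.\ on $\mathcal P$, $\mu_j\in\mathcal P$ and $\mu_j\to\mu$, then $\limsup_j\int u\,d\mu_j\leq\int u\,d\mu$.
\end{lemma}
\begin{proof}
We may assume $0\leq u\leq1$. With $F$ as above, $u\bI_F$ is u.s.c.\ on $Y$. Hence $\limsup_j\int u\,d\mu_j\leq\int u\bI_F\,d\mu+\eps\leq\int u\,d\mu+\eps$.
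\end{proof}

For unbounded integrands one usually adds uniform integrability of the positive parts, as in \cite[Theorem 3.2]{DG}. The next result shows that truncation is already possible if uniform integrability holds conditionally, one step at a time, and only in probability.

\begin{theorem}\label{step}
Fix $N\in\NN^*$. Consider a family of martingales $(M_t)_{0\leq t\leq N}$, each on its own filtered probability space with $\cF_0$ trivial. Suppose that, for all $t<N$ and $\delta>0$,
\begin{equation}\label{stepUI}
P\Big(\EE\big[(M_{t+1}-c)^+\big|\cF_t\big]>\delta\Big)\longrightarrow0\quad\text{as }c\to\infty,
\end{equation}
uniformly over the family. Then for all $b\geq0$ and $\eps>0$ there is $c\geq0$ such that every member of the family satisfies
\[
M_0\leq\EE\,[M_N]_{-b}^{c}+\eps .
\]
\end{theorem}
\begin{proof}
As $\cF_0$ is trivial, \eqref{stepUI} with $t=0$ gives $c\geq 0$ such that $\EE(M_1-c)^+\leq1$ for the whole family. With $c_0=c+1$ we get $M_0\leq c_0$, and so $M_0\leq[M_0]_{-b}^{c_0}$.

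Put $\delta=\eps/(2N)$. Given $c_t$, choose $c_{t+1}\geq0$ such that the event
$B=\{\EE[(M_{t+1}-c_{t+1})^+|\cF_t]>\delta\}$ satisfies $(c_t+b)P(B)\leq\delta$ for the whole family. Let
\[
Y=\EE\big[[M_{t+1}]_{-b}^{c_{t+1}}\big|\cF_t\big]\geq-b .
\]
Outside $B$ we have $M_t\leq\EE[M_{t+1}\wedge c_{t+1}|\cF_t]+\delta\leq Y+\delta$, hence $[M_t]_{-b}^{c_t}\leq Y+\delta$. On $B$ we have $[M_t]_{-b}^{c_t}\leq Y+c_t+b$. Therefore
\[
\EE\,[M_t]_{-b}^{c_t}\leq\EE\,[M_{t+1}]_{-b}^{c_{t+1}}+2\delta .
\]
Summing over $t<N$ gives the result with $c=c_N$.
\end{proof}

The last tool is the monotone case of Simons' inequality \cite{Si}. A proof is recalled in Appendix \ref{app}. A \emph{convex series} of functions $f_n$ is a sum $\sum_n\lambda_nf_n$ with $\lambda_n\geq0$ and $\sum_n\lambda_n=1$.

\begin{lemma}[Simons]\label{simons}
Let $(f_n)$ be a uniformly bounded nonincreasing sequence of real functions on a nonempty set $E$. If every convex series of the $f_n$ attains its supremum on $E$, then $\lim_n\sup_Ef_n=\sup_E\lim_nf_n$.
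\end{lemma}

\section{Existence result and its converse}\label{sec-main}

We state the assumptions and compare them with earlier ones. We then prove compactness, semicontinuity and necessity, in this order.

\medskip\noindent\textbf{Assumption A.} For every $t\in\NN^*$ and $\ell\geq0$:
\begin{itemize}
\item[(A.1)] The reward $r_t$ is almost u.s.c.\ on $\cS_\ell$. For every bounded continuous function $g$ on $\bX_{t+1}$, the function $Q_tg$ is almost continuous on $\cS_\ell$.
\item[(A.2)] There is a Borel function $k_t:\bK_t\to[-\infty,\infty)$ with the two following properties. First, $\sup_{P\in\cS_\ell}P(k_t<-c)\to0$ as $c\to\infty$. Second, for every $\eps>0$ there is a closed set $F\subset\bH_t$ such that $\sup_{P\in\cS_\ell}P(H_t\notin F)\leq\eps$ and $k_t$ is strongly coercive on $(F\times\bA_t)\cap\bK_t$.
\end{itemize}

\noindent\textbf{Assumption B.}
\begin{itemize}
\item[(B.1)] There are $\theta\in[0,1)$ and $C\geq0$ such that $\cG(P)\leq\theta\cL(P)+C$ whenever $\cL(P)<\infty$.
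\item[(B.2)] For all $m\in\NN$ and $\eps>0$ there is $n\in\NN$ such that $\cG_n\leq\cL_m+\eps$ on $\cS$.
\end{itemize}

\begin{remark}\label{disc}
Discussion of the hypotheses.
\begin{enumerate}[(a)]
\item The first property in (A.2) always holds for $k_t=r_t$, because $P(r_t<-c)\leq\ell/c$ on $\cS_\ell$. Thus Assumption A holds if each $Q_t$ is weakly continuous and each $r_t$ is strongly coercive.

\item The hypotheses of \cite[Theorem 4.4]{DG} are as follows.
\begin{itemize}
\item[(D1)] Sch\"al's Condition (C): $\lim_n\sup_{p\geq n}\sup_{P\in\cS}\big[\sum_{t=n}^p\EE^Pr_t\big]^+=0$.
\item[(D2)] For all $t$ and all bounded continuous $g$ on $\bX_{t+1}$, $Q_tg$ is almost continuous on $\cS$.
\item[(D3)] For all $t$ and $\eps>0$ there is a closed set $F\subset\bH_t$ such that $\sup_{P\in\cS}\EE^P[\bI_{\{H_t\notin F\}}(1\vee r_t^+)]<\eps$, and $r_t$ is strongly coercive and bounded above on $(F\times\bA_t)\cap\bK_t$.
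\end{itemize}
Conditions (D2) and (D3) give Assumption A with $k_t=r_t$. Conditions (D1) and (D3) give (B.2). To see this, fix $m$ and $\eps$. By (D1) there is $N\geq m$ such that, if $\cL(P)<\infty$,
\[
\sum_{t>N}\EE^Pr_t^+\leq\sum_{t>N}\EE^Pr_t^-+\eps\leq\cL_m(P)+\eps .
\]
By (D3) each $r_t^+$ is uniformly integrable over $\cS$. So there is $n\geq N$ such that $\sum_{t\leq N}\EE^P(r_t^+-n)^+\leq\eps$ on $\cS$. Hence $\cG_n(P)\leq\cL_m(P)+2\eps$. This inequality is trivial if $\cL(P)=\infty$.

\item Suppose that (B.2) holds and that no $P\in\cS$ has $\cG(P)=\cL(P)=\infty$. Since $\cG\leq\cL+n^2+1$ for some $n$, the function $\cG$ is finite on $\cS$. It is even bounded, for if $\cG(P_j)\geq2^j$ then $\cG(\sum_{j\geq1}2^{-j}P_j)=\infty$. So (B.1) holds with $\theta=0$. Thus (D1)--(D3) imply Assumptions A and B whenever the form $\infty-\infty$ does not occur.

\item For nonnegative rewards, (B.2) says that $\sup_\cS\cG_n\to0$. This is (D1) together with uniform integrability of each $r_t$. In that case the new part of our result is necessity. For rewards of both signs, (B.2) is strictly weaker than these two conditions, see Section \ref{ex-invest}.
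\end{enumerate}
\end{remark}

Because Assumption A involves only the sets $\cS_\ell$, it also covers setwise continuous models with non-compact action sets, of the type studied in \cite{FK}. The proof adapts the Lusin argument used in \cite{N,B89} for compact action sets.

\begin{proposition}\label{setwise}
Suppose that $\Psi_t$, $Q_t$ and $r_t$ depend on the history only through the current state $x$. Suppose that for each $x$ the sets $\{a\in\Psi_t(x):r_t(x,a)\geq-c\}$, $c\in\RR$, are compact and $Q_t(B|x,\cdot)$ is continuous for every Borel set $B$. Then Assumption A holds.
\end{proposition}
\begin{proof}
Fix $\ell$. We show by induction on $t$ that $\sup_{\cS_\ell}P(X_t\in B_j)\to0$ for all Borel sets $B_j\downarrow\emptyset$. By \cite[Theorems IV.9.1 and IV.9.2]{DS}, this property provides a probability measure $\lambda_t$ such that $\sup_{\cS_\ell}P(X_t\in B)\to0$ as $\lambda_t(B)\to0$.

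The property is clear for $t=1$. Assume it at time $t$, let $B_j\downarrow\emptyset$ in $\bX_{t+1}$ and fix $c>0$. Put $e_j(x)=\sup\{Q_t(B_j|x,a):r_t(x,a)\geq-c\}$, with $\sup\emptyset=0$. These functions are universally measurable, and they decrease to $0$ by Dini's theorem. So $e_j\to0$ in $\lambda_t$-measure and $\sup_{\cS_\ell}\EE^Pe_j(X_t)\to0$. Since $P(X_{t+1}\in B_j)\leq\ell/c+\EE^Pe_j(X_t)$ and $c$ is arbitrary, the property holds at time $t+1$.

Now fix $t$ and a bounded continuous $g$. For $c\in\NN^*$ the set
\[
\Gamma_c(x)=\{(a,s,Q_tg(x,a)):a\in\Psi_t(x),\ -c\leq s\leq r_t(x,a)\}
\]
is compact, possibly empty, and $\Gamma_c$ has a Borel graph. For open $U$, the set $\{x:\Gamma_c(x)\cap U\neq\emptyset\}$ is therefore analytic. So $\Gamma_c$ is a universally measurable map into the separable metrizable space of compact subsets of $\bA_t\times\RR^2$. By Lusin's theorem for $\lambda_t$, there is a compact set $D\subset\bX_t$ with $\sup_{\cS_\ell}P(X_t\notin D)\leq\eps$ on which all the $\Gamma_c$ are continuous.

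The graph of each $\Gamma_c$ over $D$ is then compact. It follows that $r_t$ is strongly coercive over the closed set $F=\{h\in\bH_t:x_t\in D\}$. It also follows that the set $\{(x,a):x\in D,\ r_t(x,a)\geq-c\}$ is compact, and that $Q_tg$ has a compact graph over it, hence is continuous there. The complement of this set has probability at most $\eps+\ell/c$ on $\cS_\ell$. This proves (A.1), and (A.2) with $k_t=r_t$.
\end{proof}

\begin{proposition}\label{compact}
Under Assumption A, each $\cS_\ell$ is compact.
\end{proposition}
\begin{proof}
We follow \cite{B92,DG}. Embed $\bX_t$ and $\bA_t$ as Borel subsets of compact metric spaces $\widehat\bX_t$ and $\widehat\bA_t$. Let $P_j\in\cS_\ell$. After extraction, $P_j$ converges to a probability measure $P$ on $\prod_t(\widehat\bX_t\times\widehat\bA_t)$. Under $P$ the law of $X_1$ is $\nu$. Assume that $P(H_t\in\bH_t)=1$, which is true for $t=1$. The laws $\mu_j$ of $(H_t,A_t)$ under $P_j$ then converge on $\bH_t\times\widehat\bA_t$ to its law $\mu$ under $P$.

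Given $\eps>0$, take $F$ from (A.2), and $c$ such that $\sup_jP_j(k_t<-c)\leq\eps$. By strong coercivity, the set $\{(h,a)\in\bK_t:h\in F,\ k_t(h,a)\geq-c\}$ is closed in $\bH_t\times\widehat\bA_t$. Its measure is at least $1-2\eps$ under each $\mu_j$, hence under $\mu$. Thus $\mu(\bK_t)=1$ and $\mu_j\to\mu$ on $\bK_t$.

Let $f$ be continuous on $\prod_{s\leq t}(\widehat\bX_s\times\widehat\bA_s)$ and let $g$ be continuous on $\widehat\bX_{t+1}$. By (A.1) and Lemma \ref{balder} applied to $\pm f\,Q_tg$,
\[
\EE^P[f(H_t,A_t)g(X_{t+1})]=\lim_j\int f\,Q_tg\,d\mu_j=\int f\,Q_tg\,d\mu .
\]
So the law of $H_{t+1}$ under $P$ is $\mu\otimes Q_t$, which is carried by $\bH_{t+1}$. By induction, $P$ satisfies \eqref{char}.

Finally, Lemma \ref{balder} applied to $[r_t]_{-m}^0$ gives $\sum_{t\leq m}\EE^P[r_t^-\wedge m]\leq\liminf_j\cL(P_j)\leq\ell$ for all $m$. Hence $P\in\cS_\ell$.
\end{proof}

\begin{proposition}\label{usc}
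Under Assumptions A and B, for every tax $\tau$ we have $\cJ^\tau\leq C$, and $\{\cJ^\tau\geq\beta\}$ is compact for all $\beta\in\RR$.
\end{proposition}
\begin{proof}
By (B.1), $\cJ^\tau\leq\cJ\leq C-(1-\theta)\cL$. So $\{\cJ^\tau\geq\beta\}$ lies in some $\cS_\ell$, and by Proposition \ref{compact} it is enough to show that it is closed there. Let $P_j\to P$ in $\cS_\ell$ with $\cJ^\tau(P_j)\geq\beta$.

Fix integers $T\leq m$ and $\eps>0$, and take $n\geq m$ as in (B.2). By \eqref{split}, every $P'\in\cS_\ell$ satisfies
\begin{align*}
\cJ(P')&\leq\sum_{t\leq n}\EE^{P'}[r_t^+\wedge n]-\sum_{t\leq m}\EE^{P'}[r_t^-\wedge m]+\eps\\
&\leq\sum_{t\leq T}\EE^{P'}[r_t]_{-m}^n+\sum_{T<t\leq n}\EE^{P'}[r_t^+\wedge n]+\eps .
\end{align*}
Since $\tau_t$ is nonnegative and nondecreasing, $\tau_t(x)\geq\tau_t([x]_{-m}^n)-\tau_t(-m)$ for all $x$. We use this in \eqref{taxed} for $t\leq T$, and $\tau_t\geq0$ for $t>T$. This gives
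\[
\cJ^\tau(P')\leq\sum_{t\leq T}\Big(\EE^{P'}\varphi_t\big([r_t]_{-m}^n\big)+\tau_t(-m)\Big)+\sum_{T<t\leq n}\EE^{P'}[r_t^+\wedge n]+\eps .
\]
Each integrand is a bounded continuous nondecreasing function of $r_t$. Take $P'=P_j$, apply Lemma \ref{balder}, and then remove the truncation at $n$:
\[
\beta\leq\sum_{t\leq T}\Big(\EE^P\varphi_t\big(r_t\vee(-m)\big)+\tau_t(-m)\Big)+\sum_{t>T}\EE^Pr_t^++\eps .
\]
By (B.1), $\cG(P)<\infty$. Let $\eps\to0$. Next let $m\to\infty$, using monotone convergence and the integrable upper bound $r_t^+$. Finally let $T\to\infty$. We obtain $\beta\leq\sum_t\EE^P\varphi_t(r_t)=\cJ^\tau(P)$.
\end{proof}

The converse statements do not need Assumption A.

\begin{proposition}\label{nec}
\begin{enumerate}[(a)]
\item If $\cJ<+\infty$ on $\cS$ and the sets $\{\cJ\geq\beta\}$, $\beta\in\RR$, are compact, then (B.1) holds.
\item If (B.1) holds and $\cJ^\tau$ attains its supremum for every tax $\tau$, then (B.2) holds.
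\end{enumerate}
\end{proposition}
\begin{proof}
(a) By compactness, $\cJ$ has a maximizer $P^*$, and $v=\cJ(P^*)$ is finite. We claim that $\cL$ is bounded on the closed convex set $\{\cJ\geq v-1\}$. Otherwise this set contains measures $P_j$ with $\cL(P_j)\geq2^j$. It then contains $\sum_{j=1}^N2^{-j}P_j+2^{-N}P^*$ for all $N$, and also the limit $\sum_{j\geq1}2^{-j}P_j$. This is impossible, since the limit has infinite loss.

Let $\ell\geq1$ be such a bound and let $\cL(P)<\infty$. With $\lambda=1/(1+v-\cJ(P))$ we have $\cJ(\lambda P+(1-\lambda)P^*)\geq v-1$, so $\lambda\cL(P)\leq\ell$. This inequality can be rewritten as $\cG(P)\leq(1-1/\ell)\cL(P)+1+v$.

(b) Fix $m$. For $n\geq m$ define a tax $\tau^n$ by
\[
\tau^n_t(x)=\begin{cases}[x]_{-m}^n+m&\text{if }t\leq m,\\ [x]_0^n&\text{if }m<t\leq n,\\ 0&\text{if }t>n.\end{cases}
\]
On $\{\cL<\infty\}$ the gain is finite by (B.1). Hence the real functions $f_n=\cG_n-\cL_m$ decrease to $-\cL_m\leq0$ there. Any convex series $\tau=\sum_n\lambda_n\tau^n$ is a tax, since $0\leq\tau^n_t(x)\leq(x+m)^+$. By \eqref{split} and \eqref{taxed},
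\[
\cJ^\tau=\sum_n\lambda_nf_n-m^2\quad\text{on }\{\cL<\infty\},
\]
and $\cJ^\tau=-\infty$ elsewhere. So every convex series of the $f_n$ attains its supremum on $\{\cL<\infty\}$.

Put $\ell=(C+m^2+\cL(P_0))/(1-\theta)$. If $\ell<\cL(P)<\infty$, then for all $n$
\begin{equation}\label{outside}
f_n(P)\leq C-(1-\theta)\cL(P)+m^2<-\cL(P_0)\leq f_n(P_0).
\end{equation}
The maximizers therefore lie in $\cS_\ell$, where $-\ell\leq f_n\leq\theta\ell+C$. Lemma \ref{simons} gives $\lim_n\sup_{\cS_\ell}f_n\leq0$. Outside $\cS_\ell$ we have $\cG_n\leq\cL_m$, either by \eqref{outside} or because $\cL_m=\infty$. This proves (B.2).
\end{proof}

These propositions combine into the main result.

\begin{theorem}\label{main}
Suppose that Assumption A holds and that $\cJ(P_0)>-\infty$ for some $P_0\in\cS$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item Assumption B holds.
\item For every tax $\tau$, we have $\cJ^\tau<+\infty$ on $\cS$ and the sets $\{\cJ^\tau\geq\beta\}$, $\beta\in\RR$, are compact.
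\item Condition (B.1) holds and, for every tax $\tau$, some policy maximizes $\cJ^\tau$.
\end{enumerate}
When they hold, $\sup_\cS\cJ$ is finite and is attained by a deterministic policy.
\end{theorem}
\begin{proof}
Proposition \ref{usc} shows that (i) implies (ii). Assume (ii). Then (B.1) follows from Proposition \ref{nec}(a). If $\cJ^\tau\equiv-\infty$, every policy maximizes it. Otherwise the nested nonempty compact sets $\{\cJ^\tau\geq\beta\}$, $\beta<\sup\cJ^\tau$, have a common point, which is a maximizer. So (iii) holds. Proposition \ref{nec}(b) shows that (iii) implies (i).

The last claim follows from the usual decomposition of a policy into deterministic ones, see \cite{F}. Let $\pi$ be optimal, with strategic measure $P^*$. Write $\pi_t(\cdot|h)$ as the law of $\phi_t(h,U_t)$, where $\phi_t$ is Borel and the $U_t$ are independent and uniform on $[0,1]$. A Borel set whose sections all have positive measure under a stochastic kernel admits a Borel selector \cite{BRN}. We use such a selector of $\bK_t$ wherever $\phi_t(h,u)\notin\Psi_t(h)$, which does not change the law.

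Each sequence $u=(u_t)$ now defines a deterministic policy, with strategic measure $P^u$, and $P^*=\int P^u\,du$. As $\sum_t|r_t|$ is $P^*$-integrable, $\cJ(P^*)=\int\cJ(P^u)\,du$. Hence $P^u$ is optimal for almost every $u$.
\end{proof}

By (ii), under Assumptions A and B the criterion also attains its supremum on every nonempty closed subset of $\cS$. So the result extends to problems with closed constraints.

\section{A local criterion}\label{sec-local}

In this section Assumption A and Condition (B.1) are in force. For $P\in\cS_\ell$ the sum $\sum_t|r_t|$ is then integrable, and we put
\[
Z_t^P=\EE^P\Big[\sum_{s\geq t}r_s\,\Big|\,\cF_t\Big],\qquad t\in\NN^* .
\]

\noindent\textbf{Assumption L.} For every $\ell\geq0$:
\begin{itemize}
\item[(L.1)] For all $t\in\NN$ and $\delta>0$,
$\displaystyle\ \lim_{c\to\infty}\ \sup_{P\in\cS_\ell}P\Big(\EE^P\big[(Z^P_{t+1}-c)^+\big|\cF_t\big]>\delta\Big)=0$.
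\item[(L.2)] For each $P\in\cS_\ell$,
$\displaystyle\ \liminf_{N\to\infty}\ \sup_{c>0}\ \limsup_{P'\to P}\ \EE^{P'}\big[(Z_N^{P'})^+\wedge c\big]=0$.
\end{itemize}
In (L.2), the upper limit is taken over the neighbourhoods of $P$ in $\cS_\ell$, with $P'=P$ allowed.

We say that the model \emph{allows idling} if there are Borel maps $d_t:\bH_t\to\bA_t$ such that $d_t(h)\in\Psi_t(h)$ and $r_t(h,d_t(h))\geq0$ for all $t$ and $h$.

\begin{theorem}\label{local}
Suppose that Assumption A and (B.1) hold. Then Assumption L implies (B.2), and hence all the statements of Theorem \ref{main}. If the model allows idling, Assumption L is equivalent to (B.2).
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix $m$ and $\eps$, and put $\ell=(C+m^2)/(1-\theta)$. Outside $\cS_\ell$, (B.1) gives $\cG_n\leq\cL_m$ for all $n$. The set $\cS_\ell$ is compact and $\cG_n$ is nonincreasing in $n$. It is therefore enough to find, for each $P\in\cS_\ell$, an $n$ such that $\cG_n\leq\cL_m+2\eps$ on a neighbourhood of $P$ in $\cS_\ell$. By (L.2), choose $N>m$ such that
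\begin{equation}\label{chooseN}
\limsup_{P'\to P}\EE^{P'}\big[(Z_N^{P'})^+\wedge c\big]<\eps\quad\text{for all }c>0 .
\end{equation}

For $P'\in\cS_\ell$ consider the martingale $M_t=\EE^{P'}[\sum_sr_s|\cF_t]$. We have $M_0=\cJ(P')$ and $M_{t+1}=\sum_{s\leq t}r_s+Z^{P'}_{t+1}$. The event $\{\sum_{s\leq t}r_s>c\}$ belongs to $\cF_t$ and has probability at most $(\theta\ell+C)/c$. Outside it, $(M_{t+1}-2c)^+\leq(Z_{t+1}^{P'}-c)^+$. So (L.1) implies \eqref{stepUI}, and Theorem \ref{step} gives $c$ such that
\[
\cJ(P')\leq\EE^{P'}[M_N]_{-Nm}^c+\eps\quad\text{for all }P'\in\cS_\ell .
\]
Take an integer $n\geq N\vee(c+Nm)$ and put
\[
R=\sum_{t<N}[r_t]_{-m}^n+(Z_N^{P'})^+\wedge n\ \geq\ -Nm .
\]
If one of $r_1,\ldots,r_{N-1},Z^{P'}_N$ exceeds $n$, then $R\geq n-Nm\geq c$. Otherwise $R\geq M_N$. In both cases $R\geq[M_N]_{-Nm}^c$. As $m\leq N-1\leq n$, we obtain
\[
\cJ(P')\leq\sum_{t\leq n}\EE^{P'}[r_t^+\wedge n]-\sum_{t\leq m}\EE^{P'}[r_t^-\wedge m]+\EE^{P'}\big[(Z_N^{P'})^+\wedge n\big]+\eps .
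\]
By \eqref{split}, this says that $\cG_n(P')-\cL_m(P')\leq\EE^{P'}[(Z_N^{P'})^+\wedge n]+\eps$. By \eqref{chooseN}, the right side is less than $2\eps$ near $P$.

\emph{Necessity.} Assume idling and (B.2). Fix $\ell\geq 0$, integers $m\geq N\geq1$ and $\eps>0$, and take $n\geq m$ as in (B.2). Let $P'\in\cS_\ell$ and write $Z_N=Z_N^{P'}$. The event $D=\{r_t\geq-m\text{ for all }t<N\}$ belongs to $\cF_{N-1}$, and $P'(D^c)\leq\ell/m$. We claim that
\begin{equation}\label{key}
\EE^{P'}[\bI_BZ_N]\leq\eps+\EE^{P'}\Big[\bI_B\sum_{t=N}^nr_t^+\wedge n\Big]\quad\text{for all }B\in\cF_N\text{ with }B\subset D .
\end{equation}

Define a stopping time $\sigma$ as the first $t$ with $r_t<-m$ on $D^c$, as $N$ on $D\setminus B$, and as $\infty$ on $B$. Run a policy generating $P'$, but discard the action drawn at time $\sigma$ and use $d_t$ at all times $t\geq\sigma$. The law $\widetilde P$ of the resulting process satisfies \eqref{char}, so $\widetilde P\in\cS$. On $B$ the path is unchanged. All the new rewards before time $N$ are at least $-m$, and outside $B$ those from time $N$ on are nonnegative. Since $N\leq m$,
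\[
\cL_m(\widetilde P)\leq\EE^{P'}\Big[\bI_B\sum_{t\geq N}r_t^-\Big],\qquad
\cG_n(\widetilde P)\geq\EE^{P'}\Big[\bI_B\Big(\sum_{t\geq N}r_t^+-\sum_{t=N}^nr_t^+\wedge n\Big)\Big].
\]
Now \eqref{key} follows from $\cG_n(\widetilde P)\leq\cL_m(\widetilde P)+\eps$.

With $B=D\cap\{Z_N>n^2\}$, \eqref{key} gives $\EE^{P'}[\bI_D(Z_N-n^2)^+]\leq\eps$. By Markov's inequality,
\[
P'\Big(\EE^{P'}\big[(Z_N-n^2)^+\big|\cF_{N-1}\big]>\delta\Big)\leq\frac{\ell}{m}+\frac{\eps}{\delta}.
\]
As $m$ and $\eps$ are arbitrary, (L.1) holds. With $B=D\cap\{Z_N>0\}$, \eqref{key} gives
\[
\EE^{P'}[Z_N^+\wedge c]\leq\frac{c\ell}{m}+\eps+\sum_{t=N}^n\EE^{P'}[r_t^+\wedge n].
\]
Let $P'\to P$ and use Lemma \ref{balder}. Then let $m\to\infty$ and $\eps\to0$. The upper limit in (L.2) is thus at most $\sum_{t\geq N}\EE^Pr_t^+$. This bound does not depend on $c$ and tends to $0$ as $N\to\infty$.
\end{proof}

Assumption L can be checked from an upper bound on the value functions. Let $V_t(h)$ be the supremum of the criterion for the problem that starts at time $t$ from the history $h\in\bH_t$.

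\begin{corollary}\label{major}
Suppose that Assumption A and (B.1) hold. Let $w_t:\bH_t\to[0,\infty)$ be Borel functions with $V_t\leq w_t$ such that:
\begin{enumerate}[(a)]
\item $\int w_1\,d\nu<\infty$, and $Q_tw_{t+1}$ is finite on $\bK_t$;
\item $w_t$ and $Q_t(w_{t+1}-c)^+$, $c\geq0$, are almost u.s.c.\ on every $\cS_\ell$;
\item $\liminf_t\EE^Pw_t(H_t)=0$ for each $P\in\cS$ with $\cL(P)<\infty$.
\end{enumerate}
Then Assumption B holds and there is a deterministic optimal policy. Condition (b) holds if the $Q_t$ are weakly continuous and the functions $w_t$ and $Q_tw_{t+1}$ are finite and continuous.
\end{corollary}
\begin{proof}
Given $\cF_t$, the future of the process is generated by a policy for the problem starting from $H_t$. Hence $Z_t^P\leq w_t(H_t)$ a.s. By Lemma \ref{balder}, the upper limit in (L.2) is at most $\EE^Pw_N(H_N)$, so (c) gives (L.2).

For $t=0$, (L.1) follows from $\int w_1d\nu<\infty$. For $t\geq1$, the functions $P\mapsto\EE^P[1\wedge Q_t(w_{t+1}-c)^+]$ are u.s.c.\ on the compact set $\cS_\ell$. By (a) they decrease to $0$ as $c\to\infty$. The convergence is uniform by Dini's theorem, which gives (L.1). Theorem \ref{local} now applies.

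For the last statement, write $Q_t(w_{t+1}-c)^+=Q_tw_{t+1}-Q_t(w_{t+1}\wedge c)$ and note that both terms are continuous.
\end{proof}

\section{Examples}\label{sec-ex}

The first example is the model of the introduction. The second removes the drift inequality from the weighted norm approach. The last two show the role of (B.1) and of idling.

\subsection{An investment model with gains that are not uniformly integrable}\label{ex-invest}

Let $\bX_t=\bA_t=[0,\infty)$, with all actions available. Let $X_1=0$ and $X_{t+1}=A_t\xi_{t+1}$, where the $\xi_t$ are independent copies of an unbounded variable $\xi\geq0$ with mean one. The reward is $r_t=\alpha^t[u(x_t)-\gamma(a_t)]$ with $0<\alpha<1$. The functions $u$ and $\gamma$ are finite, nonnegative and zero at $0$, and $u$ and $-\gamma$ are u.s.c. At infinity, $u(x)/x\to1$ and $\gamma(a)/a\to\kappa\in(\alpha,\infty)$.

Choose $p>1$ and $q<\kappa$ with $q>\alpha p$. Then choose $K\geq0$ such that $u(x)\leq px+K$ and $\gamma(a)\geq qa-K$. Thus
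\begin{equation}\label{invest}
r_t\leq\alpha^t(pX_t-qA_t+2K).
\end{equation}
Together with upper semicontinuity, this bound shows that $r_t$ is strongly coercive. The transitions are weakly continuous, so Assumption A holds. The policy that never invests has no loss.

Let $\cL(P)<\infty$ and put $y_t=\alpha^t\EE^PX_t$. Since $\EE^PX_{t+1}=\EE^PA_t$, \eqref{invest} gives
\[
(q/\alpha)\,y_{t+1}\leq py_t+2K\alpha^t+\EE^Pr_t^- .
\]
As $q/\alpha>p$, it follows that $y=\sum_ty_t<\infty$. Put $\delta=q/\alpha-p$ and $K'=2K/(1-\alpha)$. Summing \eqref{invest} gives $\cJ(P)\leq K'-\delta y$, and also $\cG(P)\leq K'+py$. Eliminating $y$, we get
\[
\cG(P)\leq\frac{\alpha p}{q}\,\cL(P)+K',
\]
which is (B.1). The same computation from time $t$ gives $V_t\leq w_t=\alpha^t(px_t+K')$. The function $Q_tw_{t+1}=\alpha^{t+1}(pa_t+K')$ is continuous, and $\EE^Pw_t=py_t+\alpha^tK'\to0$. By Corollary \ref{major}, Assumption B holds and there is an optimal $P^*$.

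The usual integrability conditions fail on every set $\{\cJ\geq\beta\}$ with $\beta<\cJ(P^*)$. Fix $\eta>0$ such that $\cJ(P^*)-\eta(\kappa-\alpha)>\beta$. Let $P^{n,a}$ correspond to investing $a$ at time $n$ and nothing at other times. For large $a$ put
\[
P=(1-\lambda)P^*+\lambda P^{n,a},\qquad\lambda=\eta/(\alpha^na).
\]
As $a\to\infty$, we have $\lambda\to0$ and, by dominated convergence,
\[
\lambda\EE^{P^{n,a}}r_n\to-\eta\kappa,\qquad
\lambda\EE^{P^{n,a}}r_{n+1}\to\eta\alpha,\qquad
\lambda\EE^{P^{n,a}}\Big(\sum_tr_t\Big)^+\to\eta\,\EE(\alpha\xi-\kappa)^+>0 .
\]
Hence $\cJ(P)>\beta$ for large $a$. It follows that neither $r_{n+1}^+$ nor $(\sum_tr_t)^+$ is uniformly integrable over $\{\cJ\geq\beta\}$. Moreover $\EE^Pr_{n+1}\to\EE^{P^*}r_{n+1}+\eta\alpha$ for every $n$, so (D1) fails even when restricted to this set. Finally $\sup_\cS\EE^Pr_2^+=\infty$, which excludes every hypothesis that bounds the expected gains over all policies.

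\subsection{Discounted models without a drift inequality}

Consider a stationary Markov model with a weakly continuous kernel $Q$ and rewards $r_t=\alpha^{t-1}\rho(x_t,a_t)$, where $0<\alpha<1$ and $\rho$ is strongly coercive. Let $w$ be a continuous real function of the state such that $\rho^+(x,a)\leq w(x)$, $\int w\,d\nu<\infty$, and $Qw$ is finite and continuous. Assume that
\begin{equation}\label{margin}
\text{for some $\delta>0$, the value function for the reward $\rho+\delta w$ is at most $w$.}
\end{equation}
Then Assumptions A and B hold. Indeed, if $\cL(P)<\infty$, conditioning on $X_1$ in \eqref{margin} gives
\[
\cG(P)-\cL(P)+\delta\sum_t\alpha^{t-1}\EE^Pw(X_t)\leq\int w\,d\nu .
\]
The series is at least $\cG(P)$, which yields (B.1) with $\theta=1/(1+\delta)$. The series also converges, so Corollary \ref{major} applies with $w_t=\alpha^{t-1}w(x_t)$.

The weighted norm approach assumes $\rho^+\leq w_0$ and $\alpha Qw_0(x,a)\leq\lambda w_0(x)$ for all actions, with $0\leq\lambda<1$. This implies \eqref{margin} with $w=2w_0/(1-\lambda)$ and $\delta=(1-\lambda)/2$. Condition \eqref{margin}, in contrast, does not require $\sup_aQw(x,a)$ to be finite.

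\subsection{Two models with symmetric rewards}\label{ex-sym}

\emph{Condition (B.1) cannot be omitted.} Let the states be independent fair signs. Let $\bA_1=[0,1]$, with a single action at later times, and put
\[
r_1=a_1,\qquad r_t=x_t\,a_1^t\quad(t\geq2).
\]
The rewards are bounded and continuous, the action sets are compact, and $\EE^Pr_t=0$ for $t\geq2$. So (D1)--(D3) hold, and with them Assumption A and (B.2). Here $\cL(P)=\frac12\sum_{t\geq2}\EE^PA_1^t$, and $\cJ(P)=\EE^PA_1$ when this sum is finite. The supremum of $\cJ$ is $1$. It is not attained, because $A_1=1$ a.s.\ gives $\cJ=-\infty$. Thus Theorem 4.4 in the arXiv version of \cite{DG}, read with its convention $\infty-\infty=-\infty$, needs an additional hypothesis. By Remark \ref{disc}(b) and Theorem \ref{main}, (B.1) is enough. By Proposition \ref{nec}(a), it is also necessary for the compactness of the level sets on which the proof in \cite{DG} relies.

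\medskip
\emph{Without idling, Assumption B does not imply Assumption L.} The only decision is $a\in[0,1]$ at time $1$. The real state $X_2$ equals $\pm1/a$ with probability $a/2$ each, and equals $0$ otherwise. The only nonzero reward is $r_2=x_2$. The transition is weakly continuous and Assumption A holds. By symmetry $\cG_n=\cL_n\leq1$, so Assumption B holds with $n=m$. For a fixed $a>0$, however, $\EE[(Z_2-c)^+|\cF_1]=(1-ac)^+/2$. This does not tend to $0$ uniformly in $a$, so (L.1) fails.

\appendix
\section{Appendix: Simons' lemma}\label{app}

For completeness we prove Lemma \ref{simons}, by a standard argument for Simons' inequality (compare \cite{O}).

Index the sequence by $n\geq1$, let $|f_n|\leq b$, and put $s=\lim_n\sup_Ef_n$. Clearly $\sup_E\lim_nf_n\leq s$. Let $\mathcal C_n$ be the set of convex series of $(f_k)_{k\geq n}$. Any $g=\sum_k\lambda_kf_k\in\mathcal C_1$ satisfies $g\geq f_N-2b\sum_{k>N}\lambda_k$ for all $N$, so $\sup_Eg\geq s$.

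Fix $\eps>0$. Put $h_0=0$, and choose inductively $g_n\in\mathcal C_n$ and $h_n=h_{n-1}+2^{-n}g_n$ such that
\[
\sup_E\big(h_{n-1}+2^{1-n}g_n\big)\leq\inf_{g\in\mathcal C_n}\sup_E\big(h_{n-1}+2^{1-n}g\big)+4^{-n}\eps .
\]
The functions $\bar g_n=2^{n-1}\sum_{k\geq n}2^{-k}g_k$ belong to $\mathcal C_n$ and satisfy
\[
\bar g_1=h_{n-1}+2^{1-n}\bar g_n,\qquad\bar g_{n+1}=2\bar g_n-g_n .
\]
Let $x$ maximize $\bar g_1$. By the choice of $g_n$, we have $h_{n-1}(x)+2^{1-n}g_n(x)\leq\bar g_1(x)+4^{-n}\eps$, that is, $g_n(x)\leq\bar g_n(x)+2^{-n-1}\eps$. Hence $\bar g_{n+1}(x)\geq\bar g_n(x)-2^{-n-1}\eps$. Since $(f_k)$ is nonincreasing,
\[
f_n(x)\geq\bar g_n(x)\geq\bar g_1(x)-\eps\geq s-\eps\quad\text{for all }n .
\]
Thus $\sup_E\lim_nf_n\geq s-\eps$, and $\eps$ is arbitrary.\hfill$\Box$

\end{document}
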